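\documentclass[final,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NP}{\mathsf{NP}}

\begin{document}

\begin{frontmatter}
\title{Efficient phase retrieval from the fewest possible measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It takes $2M$ intensity measurements to determine almost every signal in $\CC^M$.
In the real case, Fickus, Mixon, Nelson and Wang showed that phase retrieval from the minimum number of measurements is always $\NP$-hard, and they conjectured a complex analog.
We construct an almost injective ensemble of exactly $2M$ vectors for which a deterministic algorithm performs exact phase retrieval of all complex rational signals in quasi-polynomial time.
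The running time is polynomial unless the data lie in one of $2M-4$ explicit subspaces of codimension two, and it is polynomial for all data under the Bombieri--Lang conjecture.
The proof combines an irreducibility theorem for chains of real conics with bounds for integer points on curves.
We also construct minimal ensembles whose consistency problem is $\exists\RR$-complete.
Under standard complexity assumptions, the conjecture is therefore false both as stated and for rational signals.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An ensemble $\Phi=\{\varphi_n\}_{n=1}^N$ in $\RR^M$ or $\CC^M$ assigns to each signal $x$ its \textit{intensity measurements} $\A(x):=\{|\langle x,\varphi_n\rangle|^2\}_{n=1}^N$, and \textit{phase retrieval} is the task of computing $x$ from $\A(x)$ up to a unimodular factor.
The ensemble is \textit{almost injective} if $\A(x)$ determines $x$ in this sense for almost every $x$.
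The smallest almost injective ensembles have $M+1$ vectors in the real case and $2M$ vectors in the complex case~\cite{BCE,Xu}.
This paper asks whether phase retrieval can be efficient at these sizes.

For real signals, Fickus, Mixon, Nelson and Wang~\cite{FMNW} gave a negative answer.
For every efficiently computable family of almost injective ensembles of size $M+1$, phase retrieval is $\NP$-hard, even with exact data and rational signals.
They conjectured that consistency of given measurements is likewise $\NP$-complete for every such complex family of size $2M$, and they asked how many measurements a polynomial-time algorithm needs.
The relevant results in the complex case are as follows:
\begin{itemize}
\item For one family of size $2M$, phase retrieval is $\NP$-hard~\cite{SC} (see~\cite[Section~4]{FMNW}).
\item Explicit formulas recover almost every signal from $3M-2$ measurements~\cite{FSC}, and every signal from $4M-4$ measurements~\cite{FMNW}.
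\item For Gaussian ensembles, message passing is predicted to recover a random signal only when $N/M$ exceeds a constant strictly larger than $2$~\cite{MLKZ}.
\item Algebraic inversion applies at the identifiability threshold~\cite{KE}, but with no polynomial bound on its cost there.
\item Lattice reduction recovers signals over a prescribed finite alphabet from very few random measurements of sufficiently high precision~\cite{GKZ}. This does not give a fixed rational ensemble that works for signals of every bit-length.
\end{itemize}
To our knowledge, no almost injective family of size $2M$ was known to admit phase retrieval in subexponential worst-case time, even for rational signals.

In the next section, we construct such a family.
Its measurements are
\begin{equation}\label{eq.meas}
|x_1|^2,\qquad |x_M|^2,\qquad |x_{j+1}-\omega_jx_j|^2,\quad |x_{j+1}-x_j|^2\qquad(1\leq j\leq M-1),
\end{equation}
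where each $\omega_j$ is a power of $(3+4i)/5$.
Our main result, Theorem~\ref{thm.main}, inverts these measurements on all of $\QQ(i)^M$ in time $L^{O(\log M)}$, where $L$ is the bit-length of the data.
The time is polynomial in $L$ unless two consecutive pairs of measurements coincide after normalization.
The algorithm relies on exact data, and we make no claim about noise.

The algorithm finds the numbers $|x_j|^2$ one at a time, each as a root of a quadratic.
This is a branch-and-prune search of the kind used in distance geometry~\cite{LLMM}, except that no spare measurement is available for pruning until the last step.
We prune by discarding irrational roots.
The difficulty is to show that few rational roots survive, however the signal was chosen.
In Section~3, we prove that $t$ successive quadratics, with repetitions merged, always define an irreducible curve of degree $2^t$.
Such curves have few integer points of bounded size~\cite{BP,CCDN}, and Section~4 deduces the running time.
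The idea of adjoining square roots until these point counts become polylogarithmic is due to Greenfeld, Iliopoulou and Peluse~\cite{GIP}, who used it for integer distance sets.
They are free to choose their square roots, whereas ours are nested and are dictated by the data.

Section~5 returns to the conjecture of~\cite{FMNW}.
If solutions are required to be rational, as they automatically are in the real case, then our algorithm refutes it unless $\NP$ has quasi-polynomial-time algorithms.
If arbitrary complex solutions are allowed, then a second construction refutes it unless $\NP=\exists\RR$.

\section{$2M$ almost injective intensity measurements}

Let $M\geq2$, and let $\{e_j\}_{j=1}^M$ be the standard basis of $\CC^M$.
The number $\zeta:=(3+4i)/5$ has unit modulus, and it is not a root of unity, since the only roots of unity in $\QQ(i)$ are $\pm1$ and $\pm i$.
Write $\nu(j)$ for the exponent of $2$ in $j$, and put
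\[
h:=\lfloor\log_2M\rfloor,\qquad k_j:=2^{h-\nu(j)},\qquad \omega_j:=\zeta^{k_j}\qquad(1\leq j\leq M-1).
\]
The measurements \eqref{eq.meas} come from the ensemble
\[
\Phi_M:=\{e_1,e_M\}\cup\{e_{j+1}-\overline{\omega_j}e_j,\ e_{j+1}-e_j\}_{j=1}^{M-1},
\]
whose entries lie in $\QQ(i)$ and can be computed in time polynomial in $M$.
The particular exponents $k_j$ play no role until Section~4.

To see what the $j$th pair of measurements reveals, set
\[
u_j:=\frac{x_{j+1}-\omega_jx_j}{1-\omega_j},\qquad v_j:=\frac{x_j-x_{j+1}}{1-\omega_j},
\qquad\text{so that}\qquad x_j=u_j+v_j,\quad x_{j+1}=u_j+\omega_jv_j.
\]
Dividing the two measurements by $|1-\omega_j|^2$ gives $a_j:=|u_j|^2$ and $a_j':=|v_j|^2$.
Put $c_j:=a_j+a_j'$ and $\rho_j:=(a_ja_j')^{1/2}$.
Writing $\overline{u_j}v_j=\rho_jz$ with $|z|=1$, we have
\begin{equation}\label{eq.param}
|x_j|^2=c_j+\rho_j\big(z+z^{-1}\big),\qquad |x_{j+1}|^2=c_j+\rho_j\big(\omega_jz+(\omega_jz)^{-1}\big).
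\end{equation}
Thus consecutive squared moduli lie on a known ellipse.

In general, given $c\in\RR$, $\rho\geq0$ and a nonreal $\omega$ of unit modulus, define
\[
Q_{c,\rho,\omega}(m,m'):=(m-c)^2-2\operatorname{Re}(\omega)(m-c)(m'-c)+(m'-c)^2-4\rho^2\operatorname{Im}(\omega)^2.
\]
This polynomial is symmetric, and monic in each variable.
With $\gamma(z):=c+\rho(z+z^{-1})$, expanding the product shows that
\begin{equation}\label{eq.factor}
Q_{c,\rho,\omega}(\gamma(z),m')=\big(m'-\gamma(\omega z)\big)\big(m'-\gamma(\omega^{-1}z)\big).
\end{equation}
With $D(m):=(m-c)^2-4\rho^2$, the roots of $Q_{c,\rho,\omega}(m,\cdot)$ are
\begin{equation}\label{eq.roots}
m'=c+\operatorname{Re}(\omega)(m-c)\pm i\operatorname{Im}(\omega)\sqrt{D(m)}.
\end{equation}
It follows that the real zeros of $Q_{c,\rho,\omega}$ are exactly the points $(\gamma(z),\gamma(\omega z))$ with $|z|=1$.
Both of their coordinates lie in the interval $I:=[c-2\rho,c+2\rho]$.

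Any nonnegative data vector $b\in\RR^{2M}$ defines $a_j,a_j',c_j,\rho_j$ in the same way, and we write $Q_j:=Q_{c_j,\rho_j,\omega_j}$.
If $b$ is rational, then so are the coefficients of $Q_j$.

\begin{lemma}\label{lem.moduli}
Let $b\in\RR^{2M}$ be nonnegative.
Real numbers $m_1,\ldots,m_M$ are the squared moduli of a signal with $\A(x)=b$ if and only if $m_1$ and $m_M$ are the values prescribed by $b$ and $Q_j(m_j,m_{j+1})=0$ for every $j$.
\end{lemma}

\begin{proof}
Necessity is \eqref{eq.param}.
Conversely, write $(m_j,m_{j+1})$ in the form \eqref{eq.param} with $|z|=1$, and take $u_j=\sqrt{a_j}$ and $v_j=z\sqrt{a_j'}$.
The pair $(u_j+v_j,u_j+\omega_jv_j)$ has squared moduli $(m_j,m_{j+1})$ and the correct $j$th pair of measurements.
Multiplying these pairs by unimodular numbers, from left to right, makes each begin with the entry that ends the previous one.
\end{proof}

Once the $m_j$ are known, the rest is linear algebra.
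Indeed, with $g_j:=x_{j+1}\overline{x_j}$, the $j$th pair of measurements is
\begin{equation}\label{eq.linear}
m_j+m_{j+1}-2\operatorname{Re}(\overline{\omega_j}g_j),\qquad m_j+m_{j+1}-2\operatorname{Re}(g_j),
\end{equation}
and these determine $g_j$ because $\omega_j\notin\RR$.
Rotating a maximal block of consecutive nonzero entries of $x$ changes no measurement.
We may therefore take the first entry of each block to be positive, and continue by $x_{j+1}=g_j/\overline{x_j}$.

Next, we check almost injectivity by adapting Connelly's stress argument from rigidity theory~\cite{Con}.
Given $2M$ vectors $\varphi_n\in\CC^M$ and $s\in\RR^{2M}$, put $\Omega_s:=\sum_ns_n\varphi_n\varphi_n^*$, and call $s$ a \textit{stress at $x$} if $\Omega_sx=0$.
Since $\sum_ns_n|\langle x,\varphi_n\rangle|^2=x^*\Omega_sx$, the stresses at $x$ are the linear dependencies among the gradients of the measurements at $x$.
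A nonzero stress always exists, because the derivative of $\A$ in the direction $ix$ vanishes.

\begin{lemma}\label{lem.stress}
Let $\Phi$ consist of $2M$ vectors in $\QQ(i)^M$.
Suppose the stresses at some $x_*\neq0$ are the multiples of a single $s$, and that $\operatorname{rank}\Omega_s=M-1$.
Then there is a nonzero real polynomial $P$ on $\CC^M\cong\RR^{2M}$ such that the following hold whenever $P(x)\neq0$:
\begin{itemize}
\item[(i)] $\A(x)$ determines $x$ up to a unimodular factor.
\item[(ii)] If $\A(x)$ is rational, then $xx^*$ has entries in $\QQ(i)$.
\end{itemize}
\end{lemma}

\begin{proof}
The measurements are $2M$ polynomials over $\QQ$ in $2M$ real variables, and their Jacobian determinant vanishes identically.
Hence they are algebraically dependent.
Choose a nonzero polynomial $F$ over $\QQ$ of least degree with $F\circ\A=0$, and put $s(x):=\nabla F(\A(x))$.
By the chain rule, $s(x)$ is a stress at every $x'$ with $\A(x')=\A(x)$.
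By minimality of the degree, $s(x)$ is not identically zero.

Near $x_*$, the Jacobian has rank $2M-1$, so the stresses form a line that varies continuously.
Thus $\operatorname{rank}\Omega_{s(x)}=M-1$ for all $x$ near $x_*$ with $s(x)\neq0$.
Let $P(x)$ be $\|\A(x)\|^2$ times the sum of the squared moduli of the minors of $\Omega_{s(x)}$ of order $M-1$.
This is a nonzero polynomial.
If $P(x)\neq0$, then $\ker\Omega_{s(x)}=\CC x$ and $\A(x)\neq0$, which gives (i).
If $\A(x)$ is also rational, then this kernel is spanned by some $\xi\in\QQ(i)^M$.
Writing $x=\lambda\xi$, the equation $\A(x)=|\lambda|^2\A(\xi)$ shows that $|\lambda|^2\in\QQ$, which gives (ii).
\end{proof}

\begin{theorem}\label{thm.ai}
The ensemble $\Phi_M$ satisfies the hypothesis of Lemma~\ref{lem.stress}.
In particular, it is almost injective.
\end{theorem}

\begin{proof}
Take $x_*:=(2^j)_{j=1}^M$.
Arrange the weights of a stress into groups: the weight of $e_1$, then the weights $(s_j,s_j')$ of the $j$th pair for $j=1,\ldots,M-1$, and then the weight of $e_M$.
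The $j$th pair contributes
\[
2^j\big((2-\omega_j)s_j+s_j'\big)e_{j+1}-2^j\big((2\overline{\omega_j}-1)s_j+s_j'\big)e_j
\]
to $\Omega_sx_*$.
Since $\omega_j\notin\RR$, neither coefficient vanishes unless $s_j=s_j'=0$.
Each coordinate of $\Omega_sx_*=0$ involves just two consecutive groups, so if one group vanishes, then they all do.
Hence a stress is determined by the weight of $e_1$, and the stresses form a line.
For a nonzero stress, $\Omega_s$ is tridiagonal with nonzero subdiagonal entries $-(\omega_js_j+s_j')$, so its kernel is one-dimensional.
\end{proof}

Part (ii) of Lemma~\ref{lem.stress} explains our focus on rational signals.
Outside a proper algebraic set, every signal with rational measurements has rational squared moduli.
This suggests searching for the sequence in Lemma~\ref{lem.moduli} among the rational numbers only:

\bigskip\noindent\textbf{Phase retrieval procedure}
\begin{itemize}
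\item Given $b\in\QQ^{2M}$, reject if some entry is negative. Otherwise compute $Q_1,\ldots,Q_{M-1}$.
\item Let $R_1$ consist of the prescribed value of $|x_1|^2$.
\item For $j=1,\ldots,M-1$, compute the set
\[
R_{j+1}:=\{m'\in\QQ:Q_j(m,m')=0\text{ for some }m\in R_j\},
\]
storing one such $m$ for each $m'$.
\item Reject if $R_M$ does not contain the prescribed value of $|x_M|^2$. Otherwise trace back a sequence $m_M,\ldots,m_1$, and recover $x$ using \eqref{eq.linear}.
\end{itemize}

The output is exact: each entry of $x$ is a member of $\QQ(i)$ times the square root of a rational number.
To state the running time, let $\ell(b)$ be the largest number of consecutive indices $j$ at which the unordered pair $\{a_j,a_j'\}$ is the same.
Then $\ell(b)\leq M-1$, and $\ell(b)=1$ unless $b$ lies in one of the $2M-4$ subspaces
\begin{equation}\label{eq.subspaces}
(a_{j+1},a_{j+1}')=(a_j,a_j')\qquad\text{or}\qquad(a_{j+1},a_{j+1}')=(a_j',a_j).
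\end{equation}
We also recall the \textit{uniformity conjecture}: for each $g\geq2$, the number of rational points on a smooth projective curve of genus $g$ over $\QQ$ is bounded in terms of $g$ alone.
It follows from the Bombieri--Lang conjecture~\cite{CHM}.

\begin{theorem}\label{thm.main}
Given $b\in\QQ^{2M}$ of bit-length $L$, the above procedure decides whether $b=\A(x)$ for some $x\in\CC^M$ with rational squared moduli, and if so, it returns such an $x$.
In particular, it recovers every $x\in\QQ(i)^M$ that is determined by its measurements.
Moreover:
\begin{itemize}
\item[(i)] It uses $L^{O(1+\log\ell(b))}$ bit operations. This is $L^{O(\log M)}$ for all $b$, and $L^{O(1)}$ outside the subspaces \eqref{eq.subspaces}.
\item[(ii)] If the uniformity conjecture holds, then it uses $L^{O(1)}$ bit operations for all $b$.
\end{itemize}
The implied constants are absolute.
\end{theorem}

Correctness follows from Lemma~\ref{lem.moduli}, so the content of the theorem is a bound on $|R_j|$.
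A quadratic over $\QQ$ with one rational root has two, and so these sets could conceivably double at every step.
However, a root survives the next step only if the next discriminant is a square.
The following section shows that these successive conditions are independent.

\section{Chains of conics}

\begin{definition}
A \textit{chain of length $t$} is a sequence of polynomials $Q_j=Q_{c_j,\rho_j,\omega_j}$, $j=1,\ldots,t$, such that $c_j\in\RR$, $\rho_j>0$, each $\omega_j$ is unimodular and not a root of unity, and the intervals $I_j=[c_j-2\rho_j,c_j+2\rho_j]$ satisfy $I_j\neq I_{j+1}$.
A \textit{point} of the chain is a tuple $(m_0,\ldots,m_t)$ with $Q_j(m_{j-1},m_j)=0$ for every $j$.
\end{definition}

In this section, the parameters need not come from $\Phi_M$.
We write $\gamma_j$ and $D_j$ for the functions $\gamma$ and $D$ associated with $Q_j$.
Note that $D_j$ has simple roots at the two endpoints of $I_j$.

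Let $m_0$ be an indeterminate, and extend it to a point $(m_0,\ldots,m_t)$ in an algebraic closure of $\CC(m_0)$.
Each $m_j$ is transcendental over $\CC$.
By \eqref{eq.factor}, \eqref{eq.roots} and symmetry,
\begin{equation}\label{eq.field}
\CC(m_{j-1},m_j)=\CC\Big(m_{j-1},\sqrt{D_j(m_{j-1})}\Big)=\CC\Big(m_j,\sqrt{D_j(m_j)}\Big)=\CC(z_j),
\end{equation}
where $m_{j-1}=\gamma_j(z_j)$ and $m_j=\gamma_j(\omega_jz_j)$.
Put $K_j:=\CC(m_j,\ldots,m_t)$.
Our goal is to show that $[K_0:\CC(m_0)]=2^t$, with no genericity assumption on the parameters.
The key observation is that all branch points are real, while a point outside $I_1$ can always be continued through nonreal values.

\begin{lemma}\label{lem.series}
Suppose $[K_0:\CC(m_0)]=2^t$, and let $\CC((\varepsilon))$ be the field of formal Laurent series.
\begin{itemize}
\item[(i)] The assignment $m_0\mapsto1/\varepsilon$ extends to $2^t$ embeddings $K_0\to\CC((\varepsilon))$, and under each of them, every $m_j$ has a simple pole.
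\item[(ii)] If $q\in\CC\setminus I_1$, then $m_0\mapsto q+\varepsilon$ extends to an embedding $K_0\to\CC((\varepsilon))$. If $q$ is also real, then there are two such embeddings that differ on $m_1$.
\end{itemize}
\end{lemma}

\begin{proof}
By hypothesis, $Q_j(m_{j-1},\cdot)$ is irreducible over $\CC(m_0,\ldots,m_{j-1})$ for every $j$.
Hence every successive choice of roots in $\CC((\varepsilon))$ defines an embedding.

For (i), suppose $m_{j-1}$ has a simple pole.
Then $D_j(m_{j-1})$ has even order, so it is a nonzero square in $\CC((\varepsilon))$.
By \eqref{eq.roots}, the two roots have simple poles, with leading coefficients $\omega_j^{\pm1}$ times that of $m_{j-1}$.

For (ii), suppose $m_{j-1}$ is a power series with constant term $q'\notin I_j$.
Then $D_j(q')\neq0$, so both roots are power series, and their constant terms are distinct.
Write $q'=\gamma_j(z)$, where necessarily $|z|\neq1$.
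The two constant terms are $\gamma_j(\omega_jz)$ and $\gamma_j(\omega_j^{-1}z)$.
For $|w|\neq1$, the number $\gamma_j(w)$ is real precisely when $w$ is real.
Since $\omega_j^2\notin\RR$, at least one of the two constant terms is nonreal, and both are if $q'$ is real.
A nonreal number lies outside $I_{j+1}$, so the construction continues.
\end{proof}

\begin{theorem}\label{thm.irreducible}
For every chain of length $t\geq1$, we have $[K_0:\CC(m_0)]=2^t$, and $\CC(m_0,m_1)$ is the only quadratic extension of $\CC(m_0)$ contained in $K_0$.
\end{theorem}

\begin{proof}
We use induction on $t$, the case $t=1$ being \eqref{eq.field}.
Let $t\geq2$.
By the induction hypothesis, $[K_1:\CC(m_1)]=2^{t-1}$, and the only quadratic extension of $\CC(m_1)$ in $K_1$ is the one generated by $\sqrt{D_2(m_1)}$.
Since $D_1$ and $D_2$ are distinct, monic and squarefree, $\sqrt{D_1(m_1)}\notin K_1$.
Thus $[K_0:K_1]=2$ and $[K_0:\CC(m_1)]=2^t$.
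As $\CC(z_1)$ is quadratic over both $\CC(m_0)$ and $\CC(m_1)$, we obtain $[K_0:\CC(m_0)]=2^t$.
Lemma~\ref{lem.series} now applies to both $K_0$ and $K_1$.

For the second assertion, suppose $f(m_0)=y^2$, where $y\in K_0$ and $f$ is a nonconstant, monic, squarefree polynomial over $\CC$.
We must show that $f=D_1$.
Squares in $\CC((\varepsilon))$ have even order, so Lemma~\ref{lem.series} shows that $f$ has even degree and that all of its roots lie in $I_1$.
Assume $f\neq D_1$.
Then $f$ has a root in the interior of $I_1$.

Let $\sigma$ be the nontrivial automorphism of $K_0$ over $K_1$.
It exchanges the roots of $Q_1(\cdot,m_1)$, negates $\sqrt{D_1(m_1)}$, and sends $z_1$ to $1/(\omega_1^2z_1)$.
The element $p:=y\,\sigma(y)$ lies in $K_1$ and satisfies
\begin{equation}\label{eq.norm}
p^2=f(m_0)f(\sigma(m_0))=\prod_{e:\,f(e)=0}Q_1(e,m_1)=:g(m_1).
\end{equation}

We first claim that $p\notin\CC(m_1)$.
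Let $Z\subseteq\CC\setminus\{0\}$ be the set of points at which $f\circ\gamma_1$ vanishes to odd order.
This set is finite and invariant under $z\mapsto1/z$, and it is nonempty because $f$ has an interior root.
If $p\in\CC(m_1)$, then \eqref{eq.norm} is a square in $\CC(z_1)$, so $Z$ is also invariant under $z\mapsto1/(\omega_1^2z)$.
It is then invariant under multiplication by $\omega_1^2$, which is impossible since $\omega_1$ is not a root of unity.

By the claim and the induction hypothesis, $\CC(m_1,p)=\CC(m_1,m_2)$.
Hence $g$ is $D_2$ times a square, and both endpoints of $I_2$ are roots of $g$.
On the other hand, every $e$ in \eqref{eq.norm} lies in $I_1$, so by \eqref{eq.factor}, every root of $g$ lies in $I_1$.
Therefore $I_2\subseteq I_1$.
Since these intervals differ, some endpoint $q$ of $I_1$ lies outside $I_2$.

By Lemma~\ref{lem.series}(ii), there are two embeddings $\iota_\pm\colon K_1\to\CC((\varepsilon))$ which send $m_1$ to $q+\varepsilon$ and differ on $m_2$.
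They agree on $\CC(m_1)$, and so $\iota_+(p)=-\iota_-(p)$.
Now consider
\[
r:=f(m_0)+f(\sigma(m_0))\in\CC(m_1),\qquad
\alpha:=y+\sigma(y)\in K_1,\qquad
\beta:=\frac{y-\sigma(y)}{\sqrt{D_1(m_1)}}\in K_1.
\]
We have $r+2p=\alpha^2$ and $r-2p=\beta^2D_1(m_1)$, and both are nonzero since $p\notin\CC(m_1)$.
Consequently,
\[
\iota_+(\alpha)^2=\iota_+(r+2p)=\iota_-(r-2p)=\iota_-(\beta)^2D_1(q+\varepsilon).
\]
The left-hand side has even order.
The right-hand side has odd order, since $q$ is a simple root of $D_1$.
This contradiction completes the proof.
\end{proof}

To count points, we use the following form of the Bombieri--Pila bound~\cite{BP}, due to Castryck, Cluckers, Dittmann and Nguyen.
It is essential for us that the bound is polynomial in the degree and independent of the coefficients.

\begin{theorem}[{\cite[Theorem~3]{CCDN}}]\label{thm.ccdn}
There is an absolute constant $C$ such that for every irreducible $G\in\QQ[U,V]$ of degree $d$ and every $B\geq1$, the number of integer zeros of $G$ in $[-B,B]^2$ is at most $Cd^3B^{1/d}(\log B+d)$.
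\end{theorem}

\begin{lemma}\label{lem.count}
Consider a chain of length $t$ whose polynomials have rational coefficients.
\begin{itemize}
\item[(i)] Let $\Delta$ be a positive integer, let $B\geq2$, and suppose $2^t\geq\log_2B$. Then the chain has $O(2^{5t})$ points for which every $\Delta m_j$ is an integer in $[-B,B]$.
\item[(ii)] If $t=6$ and the uniformity conjecture holds, then the chain has $O(1)$ rational points.
\end{itemize}
The implied constants are absolute.
\end{lemma}

\begin{proof}
Put $d:=2^t$.
We first project the chain to a plane curve.
By Theorem~\ref{thm.irreducible}, $K_0$ has $d$ embeddings over $\CC(m_0)$ into an algebraic closure.
Any two of them agree on $y:=\sum_{j=1}^t\lambda^jm_j$ for at most $t$ values of $\lambda$.
Hence $K_0=\CC(m_0,y)$ for some positive integer $\lambda\leq td^2$.

Since the $Q_j$ are monic, the coordinate ring of the chain over $\QQ$ is a free $\QQ[m_0]$-module of rank $d$.
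Let $G(m_0,V)$ be the characteristic polynomial of multiplication by $y$ on this module.
By the Cayley--Hamilton theorem, $G(m_0,y)=0$ at every point of the chain.
The polynomial $G$ is monic in $V$ and irreducible over $\CC(m_0)$, so it is absolutely irreducible.
By Lemma~\ref{lem.series}(i), the coefficient of $V^{d-k}$ has degree at most $k$ in $m_0$, and so $G$ has total degree $d$.
Each zero of $G$ comes from at most $d$ points of the chain.

For (i), the numbers $\Delta m_0$ and $\Delta y$ are integers of absolute value at most $B':=t(td^2)^tB$, and $\log B'=O(t^2+d)=O(d)$.
Theorem~\ref{thm.ccdn}, applied to $G(U/\Delta,V/\Delta)$, allows $O(d^4)$ such pairs, and hence $O(d^5)$ points.

For (ii), the plane curve has degree $64$, so its genus and its number of singular points are bounded.
It therefore suffices to show that $K_0$ has genus at least $2$.
For each $j=1,\ldots,5$, either $I_j\not\subseteq I_{j+1}$ or $I_{j+1}\not\subseteq I_j$.
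After reversing the chain if necessary, the first alternative holds for three indices, and thus for two indices $j<k\leq4$.

Take an endpoint $q$ of $I_k$ outside $I_{k+1}$.
As in the proof of Lemma~\ref{lem.series}(ii), setting $m_k=q+\varepsilon$ gives two series for $m_{k+1}$ with distinct nonreal constant terms, and each gives two series for $m_{k+2}$ with distinct constant terms.
Hence $\CC(m_k,m_{k+1},m_{k+2})$ has four places at which $D_k(m_k)$ has a simple zero.
These ramify when $m_{k-1}$ is adjoined.
By the Riemann--Hurwitz formula, the resulting field has genus at least $1$, and so does its extension $K_j$.
Similarly, Lemma~\ref{lem.series}(ii) provides a place of $K_j$ at which $D_j(m_j)$ has a simple zero.
Thus $K_{j-1}$ is ramified over $K_j$, and so $K_{j-1}$ and $K_0$ have genus at least $2$.
\end{proof}

\section{The running time of phase retrieval}

We return to the polynomials $Q_j$ defined by a data vector $b$.
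They can fail to form a chain, since some $\rho_j$ may vanish and consecutive intervals may coincide.
The first event is harmless, as it leaves at most one candidate for $m_{j+1}$.
For the second, we will merge each run of equal intervals into a single conic.
The exponents $k_j$ were chosen so that the merged conic is never degenerate and takes only a few forms:

\begin{lemma}\label{lem.sums}
Let $J\subseteq\{1,\ldots,M-1\}$ be a nonempty set of consecutive integers.
Then the signed sums $\sum_{j\in J}\pm k_j$ are all nonzero, and they take at most $4|J|^2$ values.
\end{lemma}

\begin{proof}
Between two integers with the same value of $\nu$ lies one with a larger value, so $\nu$ has a unique maximizer in $J$.
Hence one of the $k_j$ is strictly smallest.
The others are even multiples of it, and so no signed sum vanishes.

For the count, we may assume $2^g<|J|\leq2^{g+1}$ with $0\leq g\leq h$.
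At most one $j\in J$ has $\nu(j)>g$.
For all other $j$, the number $k_j$ is a multiple of $2^{h-g}$ and is at most $2^h$.
Their signed sums therefore take at most $2|J|2^g+1\leq2|J|^2$ values, and the exceptional index contributes a factor of at most $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Note that $M\leq L$.
We start by bounding the bit-length of the members of $R_j$.
Let $\Delta_1$ be the product of the denominators of the prescribed value of $|x_1|^2$ and of all the numbers $c_j$ and $4\rho_j^2\operatorname{Im}(\omega_j)^2$.
Put $\Delta_{j+1}:=5^{k_j}\Delta_j$.
If $\Delta_jm$ is an integer and $Q_j(m,m')=0$, then $\Delta_{j+1}(m'-c_j)$ is a root of a monic quadratic with integer coefficients.
If $m'$ is rational, it follows that $\Delta_{j+1}m'$ is an integer.
Also, $R_{j+1}\subseteq I_j\subseteq[0,2c_j]$.
Taking $\Delta:=\Delta_M$, we conclude that every $\Delta R_j$ consists of integers in $[0,B]$, for some $B\geq2$ such that $\log\Delta$ and $\log B$ are $L^{O(1)}$.
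Rational roots of quadratics can be found in polynomial time, so the running time is polynomial in $L$ and $\max_j|R_j|$.

Write $\ell:=\ell(b)$, and let $t$ be the least positive integer with $2^t\geq\log_2B$, so that $t=O(\log L)$.
Fix $n\in\{1,\ldots,M\}$.
Let $j_0$ be the largest $j<n$ with $\rho_j=0$, or $j_0:=0$ if there is none.
In either case $|R_{j_0+1}|\leq1$, since $Q_j$ has only one real zero when $\rho_j=0$.
Split $\{j_0+1,\ldots,n-1\}$ into maximal runs $J_1,\ldots,J_r$ of consecutive indices with the same interval $I_j$.
The interval $I_j$ determines $a_j+a_j'$ and $a_ja_j'$, so each run has at most $\ell$ members.

Every member of $R_n$ ends a sequence $m_1,\ldots,m_n$ with $m_j\in R_j$ and $Q_j(m_j,m_{j+1})=0$.
Consider a run $J=\{\alpha,\ldots,\beta\}$ with common parameters $c$ and $\rho$, and write $m_\alpha=\gamma(z)$.
Applying \eqref{eq.factor} repeatedly gives $m_{\beta+1}=\gamma(\zeta^kz)$ for some signed sum $k=\sum_{j\in J}\pm k_j$.
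By Lemma~\ref{lem.sums}, $\zeta^k$ is not a root of unity and there are at most $4\ell^2$ possibilities for $k$.
Moreover,
\[
Q_{c,\rho,\zeta^k}(m_\alpha,m_{\beta+1})=0.
\]
Consecutive runs have different intervals, so the terms of the sequence at the ends of the runs form a point of a chain with rational coefficients.

If $r<t$, then each run multiplies the number of candidates by at most $8\ell^2$, and so $|R_n|\leq(8\ell^2)^t$.
If $r\geq t$, we use only the last $t$ runs.
They give at most $(4\ell^2)^t$ chains of length $t$, and every member of $R_n$ is the last coordinate of a point counted by Lemma~\ref{lem.count}(i) on one of them.
In both cases,
\[
|R_n|=O\big((8\ell^2)^t2^{5t}\big)=L^{O(1+\log\ell)},
\]
which proves (i).
For (ii), the same argument with $t=6$ and Lemma~\ref{lem.count}(ii) gives $|R_n|=O(\ell^{12})=O(M^{12})$.
\end{proof}

When $\ell(b)=1$, no merging takes place.
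Consequently, the simpler ensemble with $\omega_j=\zeta$ for every $j$, which is also almost injective, admits polynomial-time phase retrieval of rational signals outside the subspaces \eqref{eq.subspaces}.

\section{The complexity of deciding consistency}

The conjecture of~\cite{FMNW} concerns the following decision problem, in which the data are magnitudes rather than their squares:

\begin{problem}
Let $\mathcal{F}$ be a family consisting of an ensemble $\{\varphi_{M;n}\}_{n=1}^{2M}\subseteq\CC^M$ for each $M\geq2$.
An instance of $\textsc{ConsistentIntensities}[\mathcal{F}]$ consists of $M$ and rational numbers $r_1,\ldots,r_{2M}$.
The question is whether some $x\in\CC^M$ satisfies $|\langle x,\varphi_{M;n}\rangle|=r_n$ for all $n$.
\end{problem}

Call $\mathcal{F}$ \textit{admissible} if its ensembles are almost injective and have entries in $\QQ(i)$ that are computable in time polynomial in $M$.
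The conjecture states that $\textsc{ConsistentIntensities}[\mathcal{F}]$ is $\NP$-complete for every admissible family.
In the real theorem that motivated it, every solution is rational, and this rational solution is the certificate for membership in $\NP$.
In the complex case, one may either keep this requirement or drop it.
We treat both versions.

\begin{corollary}\label{cor.rational}
For the admissible family $\mathcal{F}=\{\Phi_M\}_{M=2}^\infty$, the version of $\textsc{ConsistentIntensities}[\mathcal{F}]$ that asks for $x\in\QQ(i)^M$ can be decided in time $L^{O(\log L)}$.
Hence it is not $\NP$-hard unless every problem in $\NP$ can be solved in time $n^{O(\log n)}$.
\end{corollary}

\begin{proof}
Reject if some $r_n$ is negative, and otherwise apply Theorem~\ref{thm.main} to $\{r_n^2\}_{n=1}^{2M}$.
A solution in $\QQ(i)^M$ has rational squared moduli, so the procedure accepts whenever one exists.
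Conversely, suppose it returns $x$, and let $x_j>0$ be the first entry of a maximal block of nonzero entries.
Then $x_j$ equals either $|x_1|$ or $|x_j-x_{j-1}|$, so it is one of the rational numbers $r_n$.
By \eqref{eq.linear}, the rest of the block lies in $\QQ(i)$.
\end{proof}

For the unrestricted version, it is membership in $\NP$ that fails.
Recall that $\exists\RR$ is the class of problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities over $\QQ$ has a real solution.
It contains $\NP$, and the inclusion is believed to be strict.
Schaefer~\cite{Sch} proved that realizability of unit linkages is $\exists\RR$-complete.
This problem asks, given a graph on $\{1,\ldots,n\}$, whether there are points $p_1,\ldots,p_n\in\CC$, not necessarily distinct, with $|p_j-p_k|=1$ for every edge $\{j,k\}$.

\begin{theorem}\label{thm.etr}
There is an admissible family $\mathcal{G}$ such that $\textsc{ConsistentIntensities}[\mathcal{G}]$ is $\exists\RR$-complete.
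Hence the conjecture of~\cite{FMNW} is false unless $\NP=\exists\RR$.
\end{theorem}

\begin{proof}
Given $M\geq2$, let $n\geq0$ be maximal with $2+2n+\binom{n}{2}\leq M$.
Name the coordinates of a signal
\[
y,\qquad w,\qquad q_j,\ q_j'\quad(1\leq j\leq n),\qquad u_{jk}\quad(1\leq j<k\leq n),
\]
and call any remaining coordinates spare.
Put $p_j:=q_j+q_j'$.
To each coordinate $\xi\neq y$ attach a linear form $d_\xi$, namely $d_\xi:=p_j-p_k$ if $\xi=u_{jk}$, and $d_\xi:=y$ otherwise.
The first $2M-1$ vectors $\varphi_1,\ldots,\varphi_{2M-1}$ represent the linear form $y$ and the forms $\xi$ and $\xi+d_\xi$ for $\xi\neq y$.
They span $\CC^M$, so $S:=\sum_{l=1}^{2M-1}\varphi_l\varphi_l^*$ is positive definite.
Define $x_*$ by $y=1$, $q_j=q_j'=ij$ and $u_{jk}=1$, with $w$ and all spare coordinates equal to $1+2i$.
The last measurement vector is $\psi:=Sx_*$.
Its $w$-coordinate is $(1+2i)+(2+2i)=3+4i$.

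To prove admissibility, we apply Lemma~\ref{lem.stress} at $x_*$.
There, $y\neq0$, and $\xi/d_\xi$ is nonreal for every $\xi\neq y$.
Hence the gradients of $|\xi|^2$ and $|\xi+d_\xi|^2$ with respect to $\xi$ are linearly independent.
Each $d_\xi$ involves only coordinates listed before $\xi$, so the first $2M-1$ measurements have linearly independent gradients, and the stresses at $x_*$ form a line.
Giving weight $1$ to each of these measurements and weight $-1/(x_*^*Sx_*)$ to the last yields
\[
\Omega_s=S-\frac{\psi\psi^*}{x_*^*Sx_*}.
\]
This matrix annihilates $x_*$ and has rank $M-1$, as required.

Membership of the problem in $\exists\RR$ is immediate.
For hardness, take a graph on $n\geq1$ vertices, set $M:=2+2n+\binom{n}{2}$, and compute an integer $W\geq n\|\psi\|_1$.
Prescribe $|y|=0$, $|\langle x,\psi\rangle|=5W$, and
\[
\big(|\xi|,|\xi+d_\xi|\big)=
\begin{cases}
(0,1)&\text{if $\xi=u_{jk}$ and $\{j,k\}$ is an edge,}\\
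(W,W)&\text{if $\xi=w$,}\\
(n,n)&\text{otherwise.}
\end{cases}
\]
Any solution has $|p_j-p_k|=1$ on every edge.

Conversely, take a realization of the graph.
After translating each connected component, we may assume $|p_j|\leq n$ for all $j$.
Set $y:=0$, and set $u_{jk}:=0$ on edges.
Every complex number of modulus at most $2R$ is both a sum and a difference of two numbers of modulus $R$.
Thus we can write $p_j=q_j+q_j'$ with $|q_j|=|q_j'|=n$, and for each non-edge we can choose $u_{jk}$ with $|u_{jk}|=|u_{jk}+p_j-p_k|=n$.
At this point, $\langle x,\psi\rangle=(3-4i)w+\eta$, where $\eta$ is already determined and $|\eta|\leq W$.
By the same observation, we can choose $w$ so that both $(3-4i)w$ and $(3-4i)w+\eta$ have modulus $5W$.
Then $|w|=W$, and all of the prescribed magnitudes are attained.
\end{proof}

Two questions remain.
First, Corollary~\ref{cor.rational} does not settle whether the unrestricted problem is $\NP$-hard for $\{\Phi_M\}$.
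By Theorem~\ref{thm.ai}, any solution that our procedure overlooks lies in a proper algebraic set, but we do not know how to find such solutions efficiently.
Second, our polynomial bound for data with long runs of repeated pairs depends on the uniformity conjecture.
Is there an admissible family for which phase retrieval of every rational signal takes polynomial time unconditionally?

\begin{thebibliography}{99}

\bibitem{BCE} R.~Balan, P.~Casazza, D.~Edidin, On signal reconstruction without phase, Appl. Comput. Harmon. Anal. 20 (2006) 345--356.

\bibitem{BP} E.~Bombieri, J.~Pila, The number of integral points on arcs and ovals, Duke Math. J. 59 (1989) 337--357.

\bibitem{CHM} L.~Caporaso, J.~Harris, B.~Mazur, Uniformity of rational points, J. Amer. Math. Soc. 10 (1997) 1--35.

\bibitem{CCDN} W.~Castryck, R.~Cluckers, P.~Dittmann, K.~H.~Nguyen, The dimension growth conjecture, polynomial in the degree and without logarithmic factors, Algebra Number Theory 14 (2020) 2261--2294; arXiv:1904.13109.

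\bibitem{Con} R.~Connelly, Generic global rigidity, Discrete Comput. Geom. 33 (2005) 549--563.

\bibitem{FMNW} M.~Fickus, D.~G.~Mixon, A.~A.~Nelson, Y.~Wang, Phase retrieval from very few measurements, Linear Algebra Appl. 449 (2014) 475--499; arXiv:1307.7176.

\bibitem{FSC} S.~T.~Flammia, A.~Silberfarb, C.~M.~Caves, Minimal informationally complete measurements for pure states, Found. Phys. 35 (2005) 1985--2006.

\bibitem{GKZ} D.~Gamarnik, E.~C.~K{\i}z{\i}lda\u{g}, I.~Zadik, Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection, arXiv:1910.10890.

\bibitem{GIP} R.~Greenfeld, M.~Iliopoulou, S.~Peluse, On integer distance sets, arXiv:2401.10821.

\bibitem{KE} F.~J.~Kir\'aly, M.~Ehler, The algebraic approach to phase retrieval and explicit inversion at the identifiability threshold, arXiv:1402.4053.

\bibitem{LLMM} L.~Liberti, C.~Lavor, N.~Maculan, A.~Mucherino, Euclidean distance geometry and applications, SIAM Rev. 56 (2014) 3--69.

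\bibitem{MLKZ} A.~Maillard, B.~Loureiro, F.~Krzakala, L.~Zdeborov\'a, Phase retrieval in high dimensions: Statistical and computational phase transitions, arXiv:2006.05228.

\bibitem{SC} H.~Sahinoglou, S.~D.~Cabrera, On phase retrieval of finite-length sequences using the initial time sample, IEEE Trans. Circuits Syst. 38 (1991) 954--958.

\bibitem{Sch} M.~Schaefer, Realizability of graphs and linkages, in: Thirty Essays on Geometric Graph Theory, Springer, 2013, pp.~461--482.

\bibitem{Xu} Z.~Xu, The minimum number of measurements for almost-everywhere complex phase retrieval, arXiv:2608.15003.

\end{thebibliography}

\end{document}
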